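# The Accuracy Transition of Uniform Sampling and the Second Term of the Engineering Folk Theorem

Claude

*Autonomous unpublished manuscript*

## Preface

A count of dimensions is useful only if we also know the price of higher accuracy. For signals of bandwidth $W$ on $[-T,T]$, prolate spheroidal wave functions supply both. About $N=2WT/\pi$ coefficients describe the signal, and any fixed accuracy costs only $O(\log N)$ more.

Instruments, however, record equally spaced samples. Stroschein's thesis [1] places the logarithmically narrow transition of the prolates next to a sampling version of the Engineering Folk Theorem, which uses about $N$ such samples. This suggests a question. Do uniform samples have an accuracy transition of their own, and what is its shape?

## Overview

We determine this transition for the worst-case error over all band-limited signals of unit energy. With exact data, $\lceil N\rceil$ uniform samples guarantee a squared error of at most $1/2$ on $[-T,T]$. For a fixed squared error $\eta<1/2$ and $N\to\infty$, the best uniform grid with the best reconstruction needs
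$$N+(3+o(1))\left(\frac{R_\eta^2\,N}{2\pi^2}\right)^{1/3}$$
samples. The constant $R_\eta$ is defined by an integral operator known from the third Painlevé equation. The excess grows to order $\sqrt N$ if the samples must lie in $[-T,T]$, or if they carry noise of a fixed, sufficiently small level.

Section 1 states the results. Section 2 gives an exact model for the signals that vanish on a grid. Section 3 derives the precision of a given grid, Section 4 optimizes over all grids, and Section 5 treats noise.

## 1 Content and Motivation

### 1.1 Prolates with Prescribed Zeros

Let $\mathscr B_W$ be the space of square integrable functions with Fourier transform supported in $[-W,W]$. We write $\|f\|$, $\|f\|_T$ and $\|f\|_{>T}$ for the $L^2$ norms on $\mathbb R$, on $[-T,T]$ and on its complement. A *uniform grid* is a finite arithmetic progression, with any spacing $h$ and any position.

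**Definition 1.** For a finite set $X\subset\mathbb R$, let $Z(X)$ be the space of all $f\in\mathscr B_W$ that vanish on $X$. Let $E_0(X)\ge E_1(X)\ge\cdots$ be the eigenvalues of the quadratic form $\|f\|_T^2$ on $Z(X)$, and put $E(X)=E_0(X)$.

For empty $X$ these are the prolate eigenvalues $\gamma_j$. If $X$ has $n$ points, the min-max principle gives $E(X)\ge\gamma_n$. The following interpretation is standard in optimal recovery.

**Fact 1.** *The least $\eta$ for which some reconstruction $f^*$ from the samples on $X$ satisfies $\|f-f^*\|_T^2\le\eta\|f\|^2$ for all $f\in\mathscr B_W$ is $E(X)$. With $\|f\|_{>T}^2$ in place of $\|f\|^2$, the least constant is $E(X)/(1-E(X))$.*

Indeed, $f$ and $-f$ have the same samples if $f\in Z(X)$, which gives the lower bounds. They are attained by the interpolants of least energy and of least tail energy, since $f-f^*$ is then the projection of $f$ onto $Z(X)$ in the respective inner product.

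Let $n(\eta)$ be the least size of a uniform grid with $E(X)\le\eta$. By scaling, it depends on $W$ and $T$ only through $N=2WT/\pi$.

### 1.2 Related Work

The benchmark for arbitrary linear measurements is the following.

**Theorem A** (Landau, Widom [5]). *For fixed $0<\eta<1$, the number of eigenvalues $\gamma_j>\eta$ is $N+\pi^{-2}\log\frac{1-\eta}{\eta}\,\log N+o(\log N)$.*

Melkman [6] showed that suitably placed non-uniform samples are as good as prolate coefficients. Landau and Pollak [3] showed that sinc functions cannot replace prolates in their dimension theorem. That result concerns one reconstruction space, and leaves open what uniform samples themselves determine.

The truncation estimate in [1, Chapter 3], developed further in [2], uses Nyquist samples in $[-T,T]$. It gives high accuracy for combinations of the leading prolates. For a general signal it also involves the tail of $f'$ and the remaining prolate coefficients.

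Windowed sampling formulas [7, 8] have error bounds of the form $e^{-\beta L}$, where $\beta=\pi-Wh$ and $L$ samples lie beyond each end of the interval. Chen and Zhang [9] optimize such kernels at fixed $\beta$. The excess over $N$ is about $\beta N/\pi+2L$, so bounds of this form give at best an excess of order $\sqrt N$.

The closest work is that of Huang and Zhang [11], which sharpens Landau's extrapolation theorem [10]. They find the optimal pointwise error, up to constants, on the central cell of a grid and on the cell after its last point. Their exponents are the values at $u=0$ and $u=1$ of the quantity $R$ below. Their prediction criterion $n\beta^2\to\infty$ is the pointwise antecedent of Theorem 3. Like them, we start from the Stieltjes representation of a power.

We treat the energy of the error on the whole interval and obtain its exact limiting spectrum. We are not aware of an earlier determination of this limit or of the second term of $n(\eta)$.

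### 1.3 Result Highlights

Landau [4] located the level $1/2$ in the prolate spectrum. Point samples reach the same level.

**Proposition 1.** *If $Wh\le\pi$ and the cells of length $h$ centered at the grid points cover $[-T,T]$, then $E(X)\le1/2$. In particular, $\lceil N\rceil$ uniform samples give a linear reconstruction with $\|f-f^*\|_T\le\|f\|_{>T}$ for all $f\in\mathscr B_W$.*

To describe what happens below this level, consider for $R>0$ the positive compact operator on $L^2(\mathbb R)$ with kernel
$$K_R(v,w)=\frac{e^{-R(\cosh v+\cosh w)/2}}{2\pi\cosh\frac{v-w}2}.$$
Its Fredholm determinants generate the Painlevé III functions of the two-dimensional Ising model [12, 13]. We only need its eigenvalues $\Lambda_0(R)\ge\Lambda_1(R)\ge\cdots$.

**Theorem 1** (Precision of a grid). *Let $X$ be a grid of $n$ points with spacing $h$, centered at $0$. Assume $\alpha=Wh<\pi$ and $u=2T/(nh)<1$. Put $L=n(1-u)/2$ and*
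$$R=\frac n2\int_\alpha^\pi\sqrt{\frac1{\sin^2(x/2)}-u^2}\;dx .$$

*(a) We have $E(X)\le2e^{-2R}$.*

*(b) If $\alpha\ge\pi/2$, $u\ge1/2$, $L\ge1$ and $R\ge1$, then $E(X)\ge cR^{-4}e^{-2R}$ with an absolute constant $c>0$.*

*(c) If $u\to1$, $L\to\infty$ and $R\to R_\infty\in(0,\infty)$, then for every fixed $j$*
$$\lim E_{2j}(X)=\lim E_{2j+1}(X)=\tfrac12\Lambda_j(R_\infty)^2 .$$

For $0<\eta<1/2$, let $R_\eta$ be the solution of $\Lambda_0(R_\eta)^2=2\eta$. By Fact 2 below it is unique, and $R_\eta\sim\frac12\log(1/\eta)$ as $\eta\to0$.

**Theorem 2** (Number of samples). *Fix $\eta_0<1/2$. Let $N\to\infty$, and let $\eta=\eta(N)\in(0,\eta_0]$ satisfy $\log(1/\eta)=o(N)$. Then*
$$n(\eta)=N+(3+o(1))\left(\frac{R_\eta^2\,N}{2\pi^2}\right)^{1/3}.$$
*Moreover, for every $N>0$ and every integer $n=N+k>N$, the centered grid with spacing $2T/(N+2k/3)$ has*
$$E(X)\le2\exp\left(-\pi(2k/3)^{3/2}/\sqrt n\right).\tag{1}$$

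This grid attains the asymptotic formula. It spends two thirds of the excess on a higher sampling rate and one third on samples outside the interval. The outside samples are essential, and so is the precision of the data.

**Theorem 3** (Samples inside the interval). *Let $n_{\rm in}(\eta)$ be the least size of a uniform grid $X\subset[-T,T]$ with $E(X)\le\eta$, and let $N\to\infty$. For fixed $\eta<1/2$ we have $n_{\rm in}(\eta)-N\asymp\sqrt N$. If $\eta\to0$ and $\log(1/\eta)=o(N)$, then*
$$n_{\rm in}(\eta)=N+\left(\tfrac2\pi+o(1)\right)\sqrt{N\log(1/\eta)} .$$

For noisy data define
$$E(X,\varepsilon)=\sup\Big\{\|f\|_T^2:\ f\in\mathscr B_W,\ \|f\|\le1,\ h\sum_{x\in X}|f(x)|^2\le\varepsilon^2\Big\}.$$
By [14], this is the optimal worst-case squared error when $\|f\|\le 1$ and the sample errors $e_x$ satisfy $h\sum|e_x|^2\le\varepsilon^2$. Let $n(\eta,\varepsilon)$ be the least size of a uniform grid with $E(X,\varepsilon)\le\eta$.

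**Theorem 4** (Noisy samples). *Fix $0<\eta<1/2$. For $N\ge N_0(\eta)$ and $0<\varepsilon\le\varepsilon_0(\eta)$,*
$$n(\eta,\varepsilon)-N\asymp N^{1/3}+\sqrt{\frac N{\log(1/\varepsilon)}},$$
*with constants that depend only on $\eta$.*

## 2 An Exact Model for Signals that Vanish on a Grid

### 2.1 Preliminaries

We rescale time so that $h=1$. The bandwidth is then $\alpha$, and $T=un/2=n/2-L$. Put $x_j=j-\frac{n-1}2$ for $j\in\mathbb Z$, so that $X=\{x_0,\dots,x_{n-1}\}$. For $\alpha\le\pi$, Parseval's identity gives $\sum_{j\in\mathbb Z}|f(x_j)|^2=\|f\|^2$. We write
$$\beta=\pi-\alpha,\quad s=\sin\tfrac\alpha2,\quad\sigma=\cos\tfrac\alpha2,\quad\tau=\sigma/s,\quad q=\sqrt{1-u^2},\quad a=t+\tfrac{n-1}2 .$$
The letters $c,C$ denote positive constants.

Let $\mathscr H$ be the Hardy space $H^2$ of the strip $S=\{|\operatorname{Im}v|<\pi/2\}$, with $\|\varphi\|^2$ the integral of $|\varphi|^2$ over both boundary lines. Its reproducing kernel is $1/(4\pi\cosh\frac{v-\bar w}2)$. The kernels with real $w$ span a dense subspace.

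**Theorem B** (Fejér, Riesz [15, Theorem 3.13], transferred to the strip). *For $\varphi\in\mathscr H$, the integral of $|\varphi|^2$ over the real axis, or over any vertical segment across $S$, is at most $\frac12\|\varphi\|^2$.*

We also use that the Laplace transform has norm $\sqrt\pi$ on $L^2(0,\infty)$.

Let $\mathcal C$ be convolution with $1/(2\pi\cosh\frac v2)$. Its Fourier multiplier is $1/\cosh\pi\xi$, so it is positive and has norm $1$. If $m_R$ is multiplication by $e^{-R\cosh v}$, the $\Lambda_j(R)$ are also the eigenvalues of $\mathcal C^{1/2}m_R\,\mathcal C^{1/2}$.

**Fact 2.** *$\Lambda_0$ is continuous and strictly decreasing, $\Lambda_0(0+)=1$, and $\log\Lambda_0(R)\sim-R$ as $R\to\infty$.*

*Proof.* The operator $m_R$ is norm continuous for $R>0$, satisfies $m_{R+\delta}\le e^{-\delta}m_R$, and tends strongly to the identity as $R\to0$. Clearly $\Lambda_0(R)\le e^{-R}$. Testing $K_R$ on the indicator of $[-\delta,\delta]$ gives $\Lambda_0(R)\ge c_\delta e^{-R\cosh\delta}$. ∎

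### 2.2 Results

Let $\alpha<\pi$. Define $v_0>0$ by $\cosh v_0=1/\sigma$, and put
$$b(v)=\tanh\frac{v_0-v}2,\qquad\ell(v)=2\operatorname{artanh}(\tau\sinh v),\qquad\theta(v)=\operatorname{artanh}(\sigma\cosh v).$$
Here $b$ is the Blaschke factor of $S$ with zero $v_0$, and $\ell$ maps $(-v_0,v_0)$ increasingly onto $\mathbb R$.

**Proposition 2.** *There is a linear bijection $f\mapsto\varphi$ from $Z(X)$ onto $\mathscr H$ such that*
$$2\pi\|f\|^2=\|\varphi\|^2+2\int_{-\pi/2}^{\pi/2}|(b^n\varphi)(iy)|^2dy\tag{2}$$
*and, for $|t|\le n/2$,*
$$f(t)=-\frac{\sin\pi a}\pi\int_{-v_0}^{v_0}e^{t\ell(v)-n\theta(v)}\sqrt{\ell'(v)}\,\varphi(v)\,dv .\tag{3}$$
*In particular, $\|\varphi\|^2\le2\pi\|f\|^2\le2\|\varphi\|^2$.*

At $t=T$, the exponent in (3) is $-\Psi$, where $\Psi=n\theta-T\ell$.

**Lemma 1.** *Let $\tanh v_*=us$ and $r=n\sigma\sqrt{1-u^2s^2}$. Then*
$$\Psi'(v)=\frac{r\sinh(v-v_*)}{1-\sigma^2\cosh^2v},\qquad\min\Psi=\Psi(v_*)=R.\tag{4}$$
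*The number $\ell_*=\ell(v_*)$ equals $2\operatorname{arsinh}(u\sigma/q)$ and satisfies $L\ell_*\le R$. Furthermore,*
$$\max\Big\{\beta\sqrt{L(n-L)},\ n\log\tfrac1s\Big\}\le R\le\beta\sqrt{L(n-L)}+n\log\tfrac1s .\tag{5}$$

Note that $\log(1/s)\ge\beta^2/8\ge\sigma^2/2$, and that these three quantities are asymptotically equal as $\beta\to0$.

### 2.3 Derivations

*Proof of Proposition 2.* For any $f\in\mathscr B_\alpha$ write
$$f(t)=\frac1{2\pi}\int_{-\alpha}^\alpha F(x)e^{iax}dx,\qquad g(\zeta)=\frac1{2\pi}\int_{-\alpha}^\alpha\frac{F(x)}{\zeta+e^{ix}}\,dx .$$
The function $g$ is holomorphic off the arc $\Gamma=\{e^{iy}:\beta\le|y|\le\pi\}$. Outside and inside the unit circle it equals
$$g_{\rm out}=\sum_{j\ge0}(-1)^jf(x_j)\zeta^{-j-1},\qquad g_{\rm in}=\sum_{j\ge0}(-1)^jf(x_{-j-1})\zeta^j .$$
Hence $2\pi\|f\|^2$ is the integral of $|g_{\rm in}|^2+|g_{\rm out}|^2$ over the circle, and $F(x)=e^{ix}(g_{\rm in}-g_{\rm out})(-e^{ix})$.

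The map
$$\zeta(v)=\frac{1+\tau\sinh v}{1-\tau\sinh v}$$
takes $S$ conformally onto the complement of $\Gamma$ in the Riemann sphere. It sends $v_0$ to $\infty$ and the imaginary segment to the rest of the circle. Put
$$G(v)=g(\zeta(v))\sqrt{\zeta'(v)},\qquad\sqrt{\zeta'(v)}=\frac{\sqrt{2\tau\cosh v}}{1-\tau\sinh v}.$$
Since $g(\infty)=0$, the function $G$ is holomorphic in $S$. If $F$ is smooth with compact support in $(-\alpha,\alpha)$, then $g$ is bounded and $G\in\mathscr H$. A change of variables gives
$$2\pi\|f\|^2=\|G\|^2+2\int_{-\pi/2}^{\pi/2}|G(iy)|^2dy .$$
By Theorem B the right-hand side lies between $\|G\|^2$ and $2\|G\|^2$. The identity therefore extends to all $f\in\mathscr B_\alpha$, and the map $f\mapsto G$ is injective with closed range.

If $G$ is a reproducing kernel, the corresponding $g$ vanishes at $\infty$ and is bounded apart from singularities $O(|\zeta-e^{\pm i\beta}|^{-1/4})$. It thus belongs to $H^2$ on both sides of the circle. Its jump defines an $F\in L^2$ supported in $[-\alpha,\alpha]$, so $G$ is in the range. Hence the range is all of $\mathscr H$.

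Now $f\in Z(X)$ if and only if $g=O(\zeta^{-n-1})$ at infinity. This means $G=b^n\varphi$ with $\varphi\in\mathscr H$ and $\|\varphi\|=\|G\|$, which proves (2).

For $-1<\operatorname{Re}a<0$ and $|\arg z|<\pi$ we have $\int_0^\infty\zeta^a(\zeta+z)^{-1}d\zeta=-\pi z^a/\sin\pi a$. Fubini's theorem gives
$$f(t)=-\frac{\sin\pi a}\pi\int_0^\infty\zeta^ag(\zeta)\,d\zeta ,$$
a form of Ramanujan's master theorem. For $f\in Z(X)$ it continues analytically to $-1<\operatorname{Re}a<n$. Substitute $\zeta=\zeta(v)=e^{\ell(v)}$, and use $\zeta'=\zeta\ell'$ together with
$$\zeta b^2=\tanh\frac{v_0+v}2\tanh\frac{v_0-v}2=\frac{1-\sigma\cosh v}{1+\sigma\cosh v}=e^{-2\theta}.\tag{6}$$
This gives (3). ∎

*Proof of Lemma 1.* Put $D=1-\sigma^2\cosh^2v=s^2(1-\tau^2\sinh^2v)$. Then
$$\theta'=\frac{\sigma\sinh v}D,\qquad\ell'=\frac{2\sigma s\cosh v}D=\frac{\sinh\ell}{\tanh v}.\tag{7}$$
The formula for $\Psi'$ follows. At $v_*$ we find $\theta=\operatorname{arsinh}(\tau/q)$ and $\ell_*=2\operatorname{arsinh}(u\sigma/q)$. Thus
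$$\Psi(v_*)=n\operatorname{arsinh}(\tau/q)-nu\operatorname{arsinh}(u\sigma/q)\ge L\ell_* .$$
The middle expression vanishes at $\beta=0$ and has $\beta$-derivative $\frac n2\sqrt{s^{-2}-u^2}$, so it equals $R$.

The integrand defining $R$ is $\sqrt{q^2+\cot^2(x/2)}$. It lies between the maximum and the sum of $q$ and $\cot(x/2)$. Since $nq/2=\sqrt{L(n-L)}$, this gives (5). ∎

## 3 The Precision of a Uniform Grid

The lower bounds of Theorem 1 come from one end of the interval. The following addition is proved along with them.

**Lemma 2.** *In Theorem 1(b), the lower bound already holds for the energy in $[0,T]$. In Theorem 1(c), there are unit vectors $f\in Z(X)$ and lengths $Y\le T$ with $\beta Y\to0$ such that the energy of $f$ in $[T-Y,T]$ tends to $\frac12\Lambda_0(R_\infty)^2$.*

### 3.1 Upper Bounds

*Proof of Proposition 1.* For $|y|\le\frac12$ and $|x|\le\pi$ we have $\cos xy\ge\cos\pi y\ge0$. Hence $|e^{ixy}-\cos\pi y|\le|\sin\pi y|$. For $f\in Z(X)$, Parseval's identity gives
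$$\sum_{j=0}^{n-1}|f(x_j+y)|^2\le\sum_{j\in\mathbb Z}|f(x_j+y)-\cos(\pi y)f(x_j)|^2\le\sin^2(\pi y)\|f\|^2 .$$
Integration over $y$ gives $E(X)\le\frac12$. For the last statement take the midpoints of $\lceil N\rceil$ equal cells and use Fact 1. ∎

*Proof of Theorem 1(a).* Put $\Phi(\ell(v))=e^{-\Psi(|v|)}\varphi(v)/\sqrt{\ell'(v)}$. The integral in (3) becomes
$$\int_0^\infty e^{-(T-t)\ell}\Phi(\ell)\,d\ell+\int_0^\infty e^{-(T+t)\ell}\Phi(-\ell)\,d\ell .$$
Its norm on $[-T,T]$ is at most $\sqrt{2\pi}\,\|\Phi\|$. By (4), Theorem B and (2),
$$\|\Phi\|^2\le\tfrac12e^{-2R}\|\varphi\|^2\le\pi e^{-2R}\|f\|^2 .$$
Hence $\|f\|_T^2\le2e^{-2R}\|f\|^2$. ∎

### 3.2 The Matching Exponent

*Proof of Theorem 1(b).* Take $\varphi(v)=1/\cosh\frac{v-v_*}2$. Then $\|\varphi\|^2=4\pi$ and $\|f\|^2\le4$. The integrand in (3) is positive, so we may keep only the range $\ell_*\le\ell\le\ell_*+\delta$, where $\delta=\ell_*/R$. By Lemma 1, $\delta\le\min\{\ell_*,1/L\}\le 1$.

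On this range $us\le\tanh v\le s$, and (7) gives
$$\frac{d\Psi}{d\ell}=\frac{n\tanh v}{2s}-T\le L,\qquad\frac{c\,e^{-\ell_*}}{\ell_*}\le\frac{dv}{d\ell}\le\frac1\ell .$$
Hence $\Psi\le R+1$ and $v-v_*\le\log2$. For $0\le T-t\le y_0=\min\{T,1/\ell_*\}$ we obtain
$$|f(t)|^2\ge c\,\sin^2(\pi a)\,e^{-2R}R^{-2}\,\ell_*e^{-\ell_*}.$$

We have $1\le R\le\Psi(0)\le Cn\sigma$, $\ell_*\ge c\sigma$ and $T\ge n/4$. Therefore $y_0\ge c/\ell_*$. The integral of $\sin^2\pi a$ over an interval of length $y_0$ is at least $cy_0\min\{1,y_0^2\}\ge ce^{-\ell_*}/\ell_*$. So the energy of $f$ in $[0,T]$ is at least $cR^{-2}e^{-2R-2\ell_*}$.

Finally, $q^2\ge2/n$ and (5) give
$$e^{\ell_*}\le4(1+\sigma^2/q^2)\le4(1+n\sigma^2/2)\le8R .$$
This proves (b) and the first part of Lemma 2. ∎

### 3.3 The Transition Profile

*Proof of Theorem 1(c).* By (5), $n\sigma q\le R$. Since $q^2\ge2L/n$, we get $\sigma/q\le R/(2L)\to0$. As $q\to0$, Lemma 1 now gives
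$$r\sim n\sigma q\sim R,\qquad v_*\to\infty,\qquad\sigma\cosh v_*\to0,\qquad\ell_*\sim2\sigma/q\to0 .$$
In particular $\beta T\to\infty$ and $\ell_*/\beta\to\infty$.

*The operator at one end.* Define unitary maps on $\mathscr H$ by $U_\pm\varphi(w)=\varphi(\pm(v_*+w))$. Define $A_n,A:\mathscr H\to L^2(0,\infty)$ by
$$A_n\psi(y)=\int_{-v_*}^{v_0-v_*}e^{-y\ell/\ell_*-\Psi}\sqrt{\ell'/\ell_*}\;\psi(w)\,dw,$$
$$A\psi(y)=\int_{\mathbb R}e^{-ye^w-R_\infty\cosh w}e^{w/2}\psi(w)\,dw,$$
where $\ell,\ell',\Psi$ are evaluated at $v_*+w$. Formula (3) reads
$$f(t)=-\frac{\sin\pi a}\pi\sqrt{\ell_*}\,\Big[A_nU_+\varphi\big(\ell_*(T-t)\big)+A_nU_-\varphi\big(\ell_*(T+t)\big)\Big].\tag{8}$$

By (4), $\Psi(v_*+w)\ge R+r(\cosh w-1)$. The Laplace transform bound shows that the part $|w|>V$ contributes at most $Ce^{-c(\cosh V-1)}$ to the norms of $A_n$ and $A$. On $|w|\le V$, (4) and (7) give uniformly
$$\Psi\to R_\infty\cosh w,\qquad\ell/\ell_*\to e^w,\qquad\ell'/\ell_*\to e^w .$$
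The kernels therefore converge in $L^2((0,\infty)\times[-V,V])$. It follows that $A$ is compact and $\|A_n-A\|\to0$.

*Its spectrum.* Let $\iota:\mathscr H\to L^2(\mathbb R)$ be the restriction map and $m=m_{R_\infty}$. The reproducing kernel gives $\iota\iota^*=\mathcal C/2$. Integration over $y$ gives
$$B:=A^*A/\pi=\iota^*m\,\mathcal C\,m\,\iota .$$
The nonzero eigenvalues of $B$ are thus those of
$$\mathcal C^{1/2}m\,\iota\iota^*m\,\mathcal C^{1/2}=\tfrac12\big(\mathcal C^{1/2}m\,\mathcal C^{1/2}\big)^2,$$
namely $\frac12\Lambda_j(R_\infty)^2$. Let $\psi_j$ be corresponding orthonormal eigenvectors of $B$.

*Both ends.* The operator $A$ maps the unit ball into a compact set. Since $T\ell_*\to\infty$, the two terms of (8) concentrate on $[0,T]$ and $[-T,0]$ respectively. Since $\ell_*\to0$, the Riemann–Lebesgue lemma replaces $\sin^2\pi a$ by $\frac12$. Both statements hold uniformly on that compact set. Hence, uniformly in $\varphi$,
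$$2\pi\|f\|_T^2=\big\langle\varphi,(U_+^*BU_++U_-^*BU_-)\varphi\big\rangle+o(\|\varphi\|^2).\tag{9}$$

The operator in (9) has the same nonzero eigenvalues as the self-adjoint block matrix with diagonal blocks $B$ and off-diagonal block $B^{1/2}U_+U_-^*B^{1/2}$. Since $v_*\to\infty$, we have $U_+U_-^*\to0$ weakly, so this block tends to zero in norm. As $2\pi\|f\|^2\ge\|\varphi\|^2$, the min-max principle gives
$$\limsup E_{2j}(X)\le\tfrac12\Lambda_j(R_\infty)^2 .$$

Conversely, consider the span of the $2j+2$ vectors $U_\pm^*\psi_i$ with $i\le j$. They are asymptotically orthonormal and asymptotically diagonalize (9). On their span the integral in (2) is $o(\|\varphi\|^2)$. Indeed, $|b|\le1$, and $\int|\psi(-v_*+iy)|^2dy\to0$ for every fixed $\psi\in\mathscr H$. This is clear for reproducing kernels, and follows in general from density and Theorem B. Therefore
$$\liminf E_{2j+1}(X)\ge\tfrac12\Lambda_j(R_\infty)^2 ,$$
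which proves (c).

For Lemma 2 take $\varphi=U_+^*\psi_0$ and $Y=(\beta\ell_*)^{-1/2}$. The second term of (8) tends to zero in norm, while $\ell_*Y\to\infty$ and $\beta Y\to0$. ∎

**Corollary 1.** *A centered grid at exactly the Nyquist rate with $N+k$ points, where $k\to\infty$ and $k=o(N)$, has $E(X)\to1/2$.*

*Proof.* Proposition 1 gives the upper bound. Lowering the bandwidth by $\delta/\sqrt{nL}$ shrinks $Z(X)$ and gives $R\to\delta$ by (5). Apply (c) and let $\delta\to0$. ∎

## 4 From Precision to Dimensionality

### 4.1 Where a Good Grid Must Lie

Let $X$ now be any uniform grid with $n=N+k$ points. We rescale and center it as before, so $\alpha>0$ is arbitrary. The target interval becomes $I=[t_1,t_2]$, of length $|I|=\pi N/\alpha$. After a reflection, $t_2\ge|I|/2$. Put
$$k_1=|I|-N,\qquad k_2=n-2t_2 .$$
These numbers measure the oversampling and the overhang of the grid. They satisfy
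$$k_1+k_2\le k,\qquad\beta=\frac{\pi k_1}{N+k_1}.$$

**Lemma 3.** *Suppose that $N\to\infty$, $\log^2N=o(k)$, $k=o(N)$ and $E(X)\le1/2$. Then $k_1\ge-C$ and $k_2\ge-o(k)$.*

*Proof.* For the first claim we may assume $\kappa=\alpha-\pi>0$. Let $t_0$ be the center of $I$, and write $\operatorname{sinc}x=\sin x/x$. The function
$$f(t)=\sin(\pi a)\operatorname{sinc}^2\big(\kappa(t-t_0)/2\big)$$
belongs to $Z(X)$. Let $\bar w$ be the mean of $w(t)=\sin^2\pi a$ over $|t-t_0|\le1/\kappa$. We have $\bar w\ge c$ if $\kappa\le1$, and $\bar w\ge c(w(t_0)+\kappa^{-2})$ otherwise. In both cases $w(t)\le C\bar w(1+\kappa^2(t-t_0)^2)$.

Since $\|f\|^2\ge c\bar w/\kappa$, the fraction of the energy outside $I$ is at most $C/(\kappa|I|)$. Thus $E(X)\le\frac12$ forces $-\pi k_1=\kappa|I|\le C$.

For the second claim, replace $\alpha$ by $\min\{\alpha,\pi\}$ and keep $I$. This shrinks $Z(X)$, and $\alpha|I|\ge\pi N-C$ by the first claim. Put $\lambda=\log^2N$. We show that, for large $N$,
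$$t_2\le\frac n{2s}\Big(1+\frac{\sigma^2}{10}\Big)+\frac{2\lambda}\alpha .\tag{10}$$
The main term $n/(2s)$ corresponds to Landau's extrapolation range [10].

The orthogonal complement of $Z(X)$ consists of the functions whose Fourier transform on $[-\alpha,\alpha]$ is $P(x)=\sum_{j=0}^{n-1}c_je^{-ix_jx}$. Write $\|P\|_\infty$ and $\|P\|_2$ for norms on $[-\alpha,\alpha]$. The Bernstein–Walsh inequality for an arc states that
$$|P(z)|\le\|P\|_\infty\exp\Big((n-1)\Big|\operatorname{Im}\arcsin\frac{\sin(z/2)}s\Big|\Big).\tag{11}$$
To verify it for $\alpha<\pi$, write $P=\zeta^{-(n-1)/2}Q(\zeta)$ with $\zeta=-e^{iz}$ and $Q$ a polynomial. Apply the maximum principle to $Qb^{n-1}$, and use (6) and $\cosh^2\theta=\sin^2(z/2)/s^2$. The case $\alpha=\pi$ follows by continuity.

By (11), $|P|\le C\|P\|_\infty$ within distance $\alpha/n^2$ of $[-\alpha,\alpha]$. Cauchy's estimate gives $\|P'\|_\infty\le Cn^2\alpha^{-1}\|P\|_\infty$, and hence
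$$\|P\|_\infty\le Cn\alpha^{-1/2}\|P\|_2 .$$
The derivative of the arcsine in (11) is $\frac12(s^2-\sigma^2\tan^2\frac z2)^{-1/2}$. In the rectangle $|\operatorname{Re}z|\le\alpha/10$, $0\le\operatorname{Im}z\le\alpha/20$ we have $|\tan\frac z2|\le s/3$. There the derivative has modulus at most $(1+\sigma^2/10)/(2s)$.

Suppose that (10) fails, and put $t_0=t_2-\lambda/\alpha$. Then in the rectangle
$$|P(z)e^{it_0z}|\le\|P\|_\infty e^{-\lambda\operatorname{Im}z/\alpha}.$$
Let $\chi(x)=e^{-\lambda x^2/\alpha^2}$. Moving the middle part of the path of integration to the other three sides of the rectangle gives
$$\Big|\int_{-\alpha}^\alpha P\chi e^{it_0x}dx\Big|\le C\alpha e^{-c\lambda}\|P\|_\infty\le Cn\lambda^{1/4}e^{-c\lambda}\|P\|_2\|\chi\|_2 .$$
The factor $n\lambda^{1/4}e^{-c\lambda}$ tends to zero. So the function with Fourier transform $\chi e^{-it_0x}$ on $[-\alpha,\alpha]$ is at relative distance $o(1)$ from $Z(X)$. It is also at relative distance $o(1)$ from a Gaussian of width $O(\sqrt\lambda/\alpha)$ centered at $t_0$. Since $I$ contains $[t_0-\lambda/\alpha,t_0+\lambda/\alpha]$, we get $E(X)\to1$, a contradiction. This proves (10).

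If $\beta=0$, the claim follows at once. Otherwise $t_2\ge\pi N/(2\alpha)$. Convexity of $x/\sin x$ gives $\alpha/(\pi s)\le1-\beta/9$, and $\sigma^2\le\beta/2$. So (10) implies
$$N\le n(1-\beta/20)+2\lambda ,$$
that is, $\beta=O(k/N)$. Inserting this into (10) gives $t_2\le n/2+O(k^2/N+\lambda)=n/2+o(k)$. ∎

**Reduction to one end.** Under the assumptions of Lemma 3, choose $\beta'>\max\{\beta,0\}$ with $\beta'\to0$. Choose $L'\ge1$ with $L'=o(N)$ such that $L'-k_2/2$ is a nonnegative integer. Lower the bandwidth to $\pi-\beta'$, and append $L'-k_2/2$ points at the right end of the grid. Both operations shrink $Z(X)$.

The new grid has $n'\sim N$ points. After it is centered, $I$ contains $[0,n'/2-L']$. By Lemma 2, the lower bounds of Theorem 1 for the parameters $(n',\beta',L')$ are lower bounds for $E(X)$. We denote the corresponding value of $R$ by $R'$ and evaluate it with (5).

### 4.2 Derivations

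*Proof of Theorem 2.* For the stated grid put $M=N+2k/3$. Then $\beta=2\pi k/(3M)$, $L=k/6$ and $n-L\ge M$. By (5),
$$R\ge\frac\pi2\,\frac{(2k/3)^{3/2}}{\sqrt M}.$$
Theorem 1(a) and $M\le n$ give (1). If $k=o(N)$, then (5) also gives $R^2\sim2\pi^2k^3/(27N)$.

Put $k_\eta=3(R_\eta^2N/(2\pi^2))^{1/3}$. Then $k_\eta\ge cN^{1/3}$ and $k_\eta=o(N)$. By passing to subsequences, we may assume that $R_\eta$ converges in $(0,\infty]$. Fix $0<\rho<1$.

*Upper bound.* For $n=\lceil N+(1+\rho)k_\eta\rceil$, the grid above has $R\sim(1+\rho)^{3/2}R_\eta$. Hence $E(X)<\eta$ for large $N$. This follows from Theorem 1(c) and Fact 2 if $R_\eta$ is bounded, and from Theorem 1(a) otherwise.

*Lower bound.* Suppose that grids with at most $N+(1-\rho)k_\eta$ points have $E(X)\le\eta$ along a subsequence. Extend them to $\lfloor N+(1-\rho)k_\eta\rfloor$ points. By Lemma 3 we may assume that
$$k_1/k_\eta\to y_1\ge0,\qquad k_2/k_\eta\to y_2\ge0,\qquad y_1+y_2\le1-\rho .$$
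Apply the reduction with $\beta'=\pi(y_1+\delta)k_\eta/N$ and $L'=(y_2+\delta)k_\eta/2+O(1)$, where $\delta>0$. Then
$$R'^2\sim\beta'^2NL'\sim\tfrac{27}4(y_1+\delta)^2(y_2+\delta)\,R_\eta^2 .$$
The inequality of arithmetic and geometric means gives $\frac{27}4y_1^2y_2\le(1-\rho)^3$. For small $\delta$, the ratio $R'/R_\eta$ therefore tends to a limit in $(0,1)$.

Now Theorem 1(c) if $R_\eta$ is bounded, and Theorem 1(b) otherwise, give $E(X)>\eta$ for large $N$. This is a contradiction. ∎

*Proof of Theorem 3.* The grid with endpoints $\pm T$ has $\beta=\pi(k-1)/(n-1)$. For $k>1$, (5) and Theorem 1(a) give
$$E(X)\le2\exp\big(-\pi^2(k-1)^2/(4n)\big).$$
This proves both upper bounds.

Now let $X\subset[-T,T]$ be a grid of least size with $E(X)\le\eta$. We have $k=o(N)$, and $k\ge cN^{1/3}$ by Theorem 2. Since the grid lies in the interval, $k_2\le1$. Lemma 3 gives $k_1\le(1+o(1))k$.

Let $\eta$ be fixed, and suppose that $k=o(\sqrt N)$ along a subsequence. Apply the reduction with $\beta'=2\pi k/N$ and $L'=\delta^2/(N\beta'^2)+O(1)$. Then $L'\to\infty$, $L'=O(N^{1/3})$ and $R'\to\delta$. Theorem 1(c) gives $\eta\ge\frac12\Lambda_0(\delta)^2$, which is false for small $\delta$.

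Let $\eta\to0$, and put $\bar k=\frac2\pi\sqrt{N\log(1/\eta)}$. Suppose that $k\le(1-2\rho)\bar k$ along a subsequence, for some $\rho>0$. Apply the reduction with $\beta'=\pi(1-\rho)\bar k/N$ and $1\le L'<2$. Then
$$R'\sim N\beta'^2/8=\tfrac12(1-\rho)^2\log(1/\eta).$$
Theorem 1(b) gives $E(X)>\eta$ for large $N$, a contradiction. ∎

## 5 Samples of Finite Precision

Interpolation on an oversampled grid is known to be exponentially ill-conditioned (see [11]). The model of Section 2 gives the bound that we need, without a polynomial prefactor.

**Lemma 4.** *Let $\alpha<\pi$. Any values $y_j$ at $n$ consecutive grid points are interpolated by some $g\in\mathscr B_\alpha$ with*
$$\|g\|^2\le\Big(1+\Big(\frac{1+\sigma}{1-\sigma}\Big)^n\Big)\sum_j|y_j|^2 .$$

*Proof.* Let $Q$ be a polynomial of degree less than $n$. The function $Q(\zeta)b^n\sqrt{\zeta'}$ lies in $\mathscr H$ and has squared norm $2\int_\Gamma|Q|^2$. On the imaginary segment, $|b|^2\ge(1-\sigma)/(1+\sigma)$. Theorem B thus gives
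$$\int_{|\zeta|=1}|Q|^2\le\Big(1+\Big(\frac{1+\sigma}{1-\sigma}\Big)^n\Big)\int_\Gamma|Q|^2 .$$
This bounds the inverse of the Gram matrix of the $n$ point evaluations. The interpolant of least energy therefore has the stated norm. ∎

*Proof of Theorem 4, upper bound.* Put $p=\min\{\log(1/\varepsilon),N^{1/3}\}$. Use the grid of Theorem 2 with $k=K\sqrt{N/p}+O(1)$, where $K\ge1$ is a constant and $p\ge2K$. Put $n_1=\lfloor p/(2\beta)\rfloor$. Since $\beta\sim2\pi k/(3N)$ and $L=k/6$, we have for large $N$
$$4L\le n_1\le n,\qquad\beta\sqrt{L(n_1-L)}\ge K/4 .$$
Let $\|f\|\le1$ and $\sum_{x\in X}|f(x)|^2\le e^{-2p}$.

Consider first the last $n_1$ grid points. For small $\beta$ we have $(1+\sigma)/(1-\sigma)\le e^{2\beta}$. Lemma 4 gives a $g$ that agrees with $f$ at these points and has $\|g\|^2\le2e^{-p}$. Apply Theorem 1(a) to $f-g$ and this shorter grid. It shows that the energy of $f$ in $[(n-n_1)/2,T]$ is at most $C(e^{-K/2}+e^{-p})$. The left end is treated in the same way.

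For $|t|\le(n-n_1)/2$ use the expansion
$$f(t)=\sum_{j\in\mathbb Z}f(x_j)\phi(t-x_j),\qquad\phi(t)=\frac{\cos\alpha t-\cos\pi t}{\pi\beta t^2}.$$
The Fourier transform of $\phi$ is the trapezoid that equals $1$ on $[-\alpha,\alpha]$ and vanishes outside $[-\pi,\pi]$. So the terms with $x_j\in X$ have total energy at most $e^{-2p}$. By the Cauchy–Schwarz inequality and $|\phi(t)|\le1/(\beta t^2)$, the other terms have energy at most $C/(\beta n_1)^2\le C/p^2$ on this interval.

Altogether $E(X,\varepsilon)\le C(e^{-K/2}+p^{-2})$ with an absolute constant $C$. Choose $K$ large, then $\varepsilon_0$ small and $N_0$ large. ∎

*Proof of Theorem 4, lower bound.* Since $E(X,\varepsilon)\ge E(X)$, Theorem 2 gives $k\ge cN^{1/3}$. It remains to exclude a sequence of grids with
$$E(X,e^{-p})\le\eta,\qquad k=o\big(\sqrt{N/p}\big),\qquad p\ge1 .$$
Increasing $p$ preserves the first condition. We may therefore assume that $p$ is an integer and tends to infinity, while the second condition still holds. Lemma 3 gives $|\beta|=O(k/N)$ and $|k_2|=O(k)$.

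Fix $\delta>0$ and put
$$L'=\delta\sqrt{N/p}+O(1),\qquad\beta'=L'/N,\qquad n'=\lceil6p/\beta'\rceil .$$
Let $X'$ be the $n'$ consecutive lattice points whose cells end at $t_2+L'$. The $O(1)$ term is chosen to make this possible. We have $L'\to\infty$ and $L'/n'\to0$, and (5) gives $R'\to\sqrt6\,\delta$.

By Lemma 2 there are unit vectors $f_1\in\mathscr B_{\pi-\beta'}$ that vanish on $X'$ and whose energy in $[t_2-Y,t_2]\subset I$ tends to $\frac12\Lambda_0(\sqrt6\,\delta)^2$. Here $\beta'Y\to0$. Define
$$f(t)=f_1(t)\operatorname{sinc}^p\Big(\frac{\beta'(t-t_2)}{2p}\Big).$$
Then $\|f\|\le1$, and the bandwidth of $f$ is at most $\pi-\beta'/2\le\alpha$ for large $N$.

Since $k=o(L')$, every point of $X\setminus X'$ lies to the left of $X'$. Its distance from $t_2$ is at least $n'-L'\ge2ep/\beta'$, so the second factor has modulus at most $e^{-p}$ there. Hence $\sum_{x\in X}|f(x)|^2\le e^{-2p}$.

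On $[t_2-Y,t_2]$ the second factor tends uniformly to $1$. Therefore $\eta\ge\frac12\Lambda_0(\sqrt6\,\delta)^2$, which is false for small $\delta$. ∎

## 6 Conclusion and Outlook

Uniform samples and prolate coefficients reach the error level $1/2$ at the same dimension $2WT/\pi$. Below that level their transitions differ. For prolates the transition has logarithmic width. For the best uniform grids it has width of order $N^{1/3}$, arises at the two ends of the interval, and is described by the spectrum of $K_R$.

These are worst-case statements, so they are consistent with the much smaller errors that [1] obtains for combinations of the leading prolates. The $N^{1/3}$ law also has a cost. By Theorem 4 it requires on the order of $N^{1/3}$ correct digits in the data, and at fixed precision the order $\sqrt N$ of windowed formulas cannot be improved.

We have not determined the sharp constants in Theorem 4, or in Theorem 3 for fixed $\eta$. The optimal count when $\log(1/\eta)$ is comparable to $N$ is also not settled here.
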